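# KERNEL ORDER AND THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

The exact mean integrated squared error (MISE) of the kernel density estimator is used to find how many observations a kernel needs in dimension $d$. For every square-integrable density $f$ and every nonnegative kernel, even one tailored to $f$, a MISE below $\varepsilon\int f^2$ requires about $(c_\varepsilon d)^{d/2}$ observations, and we find the best constant $c_\varepsilon$. This superexponential factor is due to the kernel. At every density, a flat-top kernel attains almost the same MISE with a sample smaller by a factor $(cd)^{d/2}$. For spherical versions of the Gaussian and polynomial kernels compared by Hansen (2005, *Econometric Theory* 21, 1031–1057), we obtain the exact exponential cost of using order $2r$. It is an explicit function of $r/d$ and does not depend on the density. For smooth densities, these kernels achieve an exponential sample size when their order is proportional to the dimension, and not when it grows more slowly.

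We also show that data-dependent nonnegative kernels do not close the gap, and that a superexponential gap remains under absolute error.

## 1. INTRODUCTION

How much does the kernel matter in nonparametric density estimation? For one variable the question has been studied through the exact mean integrated squared error (MISE). Marron and Wand (1992) found that the higher order Gaussian kernels of Wand and Schucany (1990) often need large samples before they improve on a nonnegative kernel. Hansen (2005) added the polynomial kernels of Müller (1984) and a flat-top kernel of Politis and Romano (1999). He found that the family of the kernel matters little, that its order matters considerably, and that the best order depends on the unknown density. This led him to choose the order by minimax regret over a numerical test class.

For many variables the main concern is the sample size. The curse of dimensionality is usually documented by calculations for a normal density and a given nonnegative kernel, as in Epanechnikov (1969), Silverman (1986), and Scott and Wand (1991). Classical lower bounds valid for all densities (Devroye and Györfi, 1985) and results on the superiority of the Dirichlet kernel (Davis, 1977; Glad, Hjort, and Ushakov, 2026) hold the dimension fixed. Two papers closer to ours let it grow. McDonald (2017) gives worst-case rates over Nikol'skii classes, attained by kernels of fixed order. Biroli and Mézard (2024) describe the fluctuations of nonnegative kernel estimators when the sample size is exponential in the dimension. These results do not say how much of the curse, at a given density, is caused by the kernel.

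We show that a superexponential part of it is. Our first main result (Theorem 3) is a finite-sample inequality with no smoothness condition. If any nonnegative kernel attains $MISE\le\varepsilon\int f^2$, with $\varepsilon<1$, at any square-integrable density on $\mathbb R^d$, then

$$n\varepsilon+3\ \ge\ \left(\frac{d}{8\log\{1/(1-\sqrt\varepsilon)\}}\right)^{d/2}.\tag{1}$$

The constant 8 cannot be lowered (Theorem 4). Moreover, each nonnegative kernel can be replaced by a flat-top kernel that saves a factor $(cd)^{d/2}$ in sample size at all densities simultaneously, for an arbitrarily small proportional increase in MISE (Theorem 5).

Our second main result (Theorem 6) describes the passage between these extremes. Relative to the Dirichlet kernel, a Gaussian or polynomial kernel of order $2r$ multiplies the required sample size by $\exp\{d\gamma(2r/d)+o(d)\}$, where $\gamma$ is an explicit function that depends only on the family. Thus two of Hansen's univariate findings are reversed in high dimension. The cost of an order no longer depends on the density, and the polynomial family is exponentially more efficient than the Gaussian family. For general kernels and smooth densities, the best sample size is governed by $\int|K|$ (Theorem 7).

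The lower bounds rest on the sharp Hausdorff–Young inequality of Beckner (1975). Sharp inequalities of this type are a familiar tool for Rényi entropies of sums (Bobkov and Chistyakov, 2015), and our Lemma A.2 can be read as a nonlocal form of Nash's inequality, whose best constant is due to Carlen and Loss (1993). The analysis of kernel order starts from Hansen's Bessel expansion of the polynomial kernels.

The results have two limitations. The upper bounds use the optimal bandwidth, as is customary in exact MISE comparisons, and we do not study how to select it. Also, higher order estimates can be negative. Our lower bounds, however, concern the sign of the kernel and not that of the final estimate. Taking the positive part never increases the squared error, and Glad, Hjort, and Ushakov (2003) show how to restore unit mass as well.

Section 2 fixes notation, and Section 3 derives the characteristic functions and roughness of the kernels. Section 4 treats nonnegative kernels and Section 5 the choice of order. Sections 6 and 7 cover data-dependent kernels and absolute error. Section 8 concludes. All proofs are in the Appendix.

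## 2. NOTATION

For a function $g$ on $\mathbb R^d$, write $\|g\|_p$ for its $L^p$ norm, $R(g)=\int|g|^2$ for its roughness, $\tilde g(t)=\int e^{it'x}g(x)\,dx$ for its characteristic function, and $g_h(x)=h^{-d}g(x/h)$. The standard normal density is $\phi$, the Bessel function is $J_\kappa$, and $(a)_b=\Gamma(a+b)/\Gamma(a)$.

Throughout, $\nu=d/2$, and $v_d=\pi^\nu/\Gamma(\nu+1)$ is the volume of the unit ball. Let $\lambda$ be Lebesgue measure divided by $(2\pi)^d$, so that $R(g)=\int|\tilde g|^2d\lambda$. The $\lambda$-measure of a ball of radius $\tau$ is

$$V(\tau)=\frac{(\tau/2)^d}{\pi^\nu\,\Gamma(\nu+1)}.\tag{2}$$

A *kernel* is any real $K\in L^2(\mathbb R^d)$. A *nonnegative kernel* is a kernel that is a probability density. Given independent observations $X_1,\dots,X_n$ with square-integrable density $f$, the estimator and its relative MISE are

$$f_n(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad \mathcal E_n(K,f)=\frac{E\,R(f_n-f)}{R(f)}.$$

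The zero estimator has relative MISE equal to one. The bandwidth is absorbed in $K$, so a statement about all kernels covers all bandwidth matrices.

Limits are taken as $d\to\infty$, and $n$, $f$, and $K$ may depend on $d$.

## 3. SPHERICAL HIGHER ORDER KERNELS

The Dirichlet kernel $D$ and the Gaussian kernel $G_{2r}$ of order $2r$ are defined by

$$\tilde D(t)=1(|t|\le1),\qquad \tilde G_{2r}(t)=e^{-|t|^2/2}\sum_{k=0}^{r-1}\frac{(|t|^2/2)^k}{k!}.\tag{3}$$

For integers $r\ge1$ and $s\ge0$, the polynomial kernel $M_{2r,s}$ is the unique function $P(|x|^2)(1-|x|^2)^s1(|x|\le1)$, with $P$ a polynomial of degree less than $r$, such that $\int pM_{2r,s}=p(0)$ for all polynomials $p$ of degree less than $2r$. For $d=1$ these are Müller's kernels, and $M_{2,1}$ is the Epanechnikov kernel.

Hansen (2005, Thm. 5) wrote the univariate $\tilde M_{2r,s}$ as a sum of $r$ Bessel functions. The sum extends to any dimension, and its derivative collapses to a single term.

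**THEOREM 1.** *Let $\mu=\nu+s$. Then*

$$\tilde M_{2r,s}(t)=1-\int_0^{|t|}w(u)\,du,\qquad w(u)=(r)_\mu\left(\frac2u\right)^{\mu}J_{\mu+2r-1}(u),\tag{4}$$

*and*

$$R_0\le R(M_{2r,s})\le(1+\nu)^sR_0,\qquad R_0=\frac{\{(r)_\nu\}^2}{\pi^\nu\Gamma(\nu+1)}.\tag{5}$$

We say that a sequence of kernels has *cutoff* $\omega=\omega_d$ if $\sup_t|1-\tilde K(t)|\le1+o(1)$ and, for each $\eta\in(0,1)$,

$$\sup_{|t|\le(1-\eta)\omega}|1-\tilde K(t)|\to0,\qquad \sup_{|t|\ge(1+\eta)\omega}|\tilde K(t)|\to0.$$

Such a kernel passes nearly the same frequencies as $D_{1/\omega}$, whose roughness is $V(\omega)$. Its own roughness can be exponentially larger. Define

$$\gamma_G(a)=\left(a+\tfrac12\right)\log\left(1+\frac1{2a}\right)-\frac12,\qquad \gamma_M(a)=\left(a+\tfrac12\right)\log\left(1+\frac1a\right)-1.\tag{6}$$

**THEOREM 2.** *Let $r\to\infty$ with $r=O(d)$, and fix $s$. Then $G_{2r}$ has cutoff $\omega_G=\sqrt{2r}$, $M_{2r,s}$ has cutoff $\omega_M=2\sqrt{r(r+\nu)}$, and*

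$$\log\frac{R(G_{2r})}{V(\omega_G)}=d\,\gamma_G\!\left(\frac{2r}d\right)+O(\log d),\qquad \log\frac{R(M_{2r,s})}{V(\omega_M)}=d\,\gamma_M\!\left(\frac{2r}d\right)+O(\log d).$$

## 4. EXACT MISE OF NONNEGATIVE KERNELS

Let $T$ be a random frequency with distribution $|\tilde f|^2d\lambda/R(f)$. The Fourier expression for the exact MISE (Watson and Leadbetter, 1963) becomes

$$\mathcal E_n(K,f)=E|1-\tilde K(T)|^2+\frac1n\left\{\frac{R(K)}{R(f)}-E|\tilde K(T)|^2\right\}.\tag{7}$$

We call its two nonnegative parts the bias term and the variance term. The next result holds for all $d$ and $n$.

**THEOREM 3.** *Let $f$ be any square-integrable density and $K$ any kernel with $\|K\|_1\le A$, where $A\ge1$. If $\mathcal E_n(K,f)\le\varepsilon$ for some $\varepsilon\in(0,1)$, then*

$$n\varepsilon+3\ \ge\ \left(\frac{d}{8\log\{A/(1-\sqrt\varepsilon)\}}\right)^{d/2}.\tag{8}$$

*If $f$ is normal, 8 can be replaced by $2e$.*

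Nonnegative kernels have $A=1$, which gives (1). In particular, if $n^{2/d}=o(d)$, no nonnegative kernel improves on the zero estimator in the limit, whatever the density. Both constants are exact.

**THEOREM 4.** *Suppose that $n^{2/d}/d\to c\in(0,\infty)$. With $K$ ranging over nonnegative kernels and $f$ over square-integrable densities,*

$$\inf_f\inf_K\mathcal E_n(K,f)\to\left(1-e^{-1/(8c)}\right)^2,\qquad \inf_K\mathcal E_n(K,\phi)\to\left(1-e^{-1/(2ec)}\right)^2.$$

*The Epanechnikov kernel with optimal bandwidth attains both limits, the first at the density $M_{2,s}$ with $s=\lceil\sqrt d\rceil$.*

Table 1 shows that the bounds are informative in moderate dimensions. Its last row uses the following consequence of (7), with $\tau^2=9$, $15.5$, and $27.5$:

$$\mathcal E_n(D_{1/\tau},\phi)\le P(\chi^2_d>2\tau^2)+\frac{\tau^d}{n\,\Gamma(\nu+1)}.$$

**TABLE 1.** Sample size needed for relative MISE 0.1

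| Kernel and density | $d=10$ | $d=20$ | $d=40$ |
|---|---|---|---|
| Any nonnegative kernel, any density: at least | $3.8\times10^3$ | $1.5\times10^9$ | $2.4\times10^{23}$ |
| Any nonnegative kernel, normal density: at least | $2.6\times10^4$ | $7.2\times10^{10}$ | $5.4\times10^{26}$ |
| Dirichlet kernel, standard normal density: at most | $1.1\times10^4$ | $5.0\times10^6$ | $6.0\times10^{11}$ |

The gain is not special to the normal density, and it requires no smoothness. In the spirit of the admissibility argument of Cline (1988), we improve a kernel by modifying its characteristic function.

**THEOREM 5.** *Let $\|K\|_1\le A$ with $A\ge1$, let $\delta\in(0,1)$, and define the kernel $K^*$ by $\tilde K^*=1(|\tilde K|\ge\delta)$. Suppose that*

$$Q=\left(\frac{d}{2e^2\log(A/\delta)}\right)^{d/2}\ge8.$$

*Then for every $f$ and $n$ with $\mathcal E_n(K,f)\le(1-\delta)^2$, and every integer $n'\ge2n/Q$,*

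$$\mathcal E_{n'}(K^*,f)\le(1-\delta)^{-2}\,\mathcal E_n(K,f).$$

The construction of $K^*$ does not use $f$. If $K$ is a normal density, $K^*$ is an elliptical Dirichlet kernel. The condition on $\mathcal E_n(K,f)$ excludes only the cases in which the zero estimator already satisfies the conclusion.

## 5. EFFICIENCY OF KERNEL ORDER

Let $n(K,f,\varepsilon)$ be the smallest $n$ such that $\mathcal E_n(K_h,f)\le\varepsilon$ for some $h>0$. Let $\tau_\varepsilon$ be the smallest solution of $P(|T|>\tau)=\varepsilon$, and put

$$N(f,\varepsilon)=V(\tau_\varepsilon)/R(f).$$

This number measures the difficulty of the density. The required sample size factors into it and a term that depends only on the kernel.

**THEOREM 6.** *Let $r\to\infty$ with $r=O(d)$, and fix $s$ and $0<\varepsilon_1<\varepsilon<\varepsilon_2<1$. Let $(K,\gamma)$ be $(G_{2r},\gamma_G)$, $(M_{2r,s},\gamma_M)$, or $(D,0)$. Then, uniformly over all square-integrable densities,*

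$$N(f,\varepsilon_2)\,e^{d\gamma(2r/d)-o(d)}\ \le\ n(K,f,\varepsilon)\ \le\ N(f,\varepsilon_1)\,e^{d\gamma(2r/d)+o(d)}.\tag{9}$$

Suppose that $|T|$, suitably normalized, tends to one in probability. By the law of large numbers this is so for $f(x)=\prod_jg(x_j)$ with $g$ fixed and $R(g')<\infty$. Changing $\varepsilon$ then changes $N(f,\varepsilon)$ only by a factor $e^{o(d)}$. For example, $N(\phi,\varepsilon)=e^{d/2+o(d)}$. The regret of $K$ relative to $D$, in log sample size per dimension, is therefore

$$\frac1d\log\frac{n(K,f,\varepsilon)}{n(D,f,\varepsilon)}=\gamma\!\left(\frac{2r}d\right)+o(1).\tag{10}$$

For an arbitrary density, (9) gives the same comparison up to an arbitrarily small change in $\varepsilon$. No test class is needed to rank the kernels.

**TABLE 2.** Regret per dimension by kernel order

| $a=2r/d$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Gaussian, $\gamma_G(a)$ | 0.575 | 0.324 | 0.193 | 0.108 | 0.058 |
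| Polynomial, $\gamma_M(a)$ | 0.439 | 0.207 | 0.099 | 0.040 | 0.014 |

Table 2 gives some values. As $a\to0$, both functions equal $\frac12\log(1/a)+O(1)$, so a low order costs a factor $(d/r)^{d/2}e^{O(d)}$. The polynomial kernel is always the better of the two, because

$$\gamma_G(a)-\gamma_M(a)=\tfrac12-\left(a+\tfrac12\right)\log\left(1+\frac1{2a+1}\right)>0.$$

As $a\to\infty$, $\gamma_G(a)\sim1/(8a)$, whereas $\gamma_M(a)\sim1/(12a^2)$.

To obtain absolute sample sizes, consider the scale-invariant smoothness class

$$\mathcal F_\beta=\left\{f:\ R(\nabla f)\le\beta\,d\,R(f)^{1+2/d}\right\}.\tag{11}$$

It contains the product densities above, with $\beta=R(g')/R(g)^3$. It also contains every mixture of $q$ normal densities with common covariance $\sigma^2I$, with $\beta=2\pi q^{2/d}$, so exponentially many components are allowed.

**COROLLARY 1.** *Fix $\beta$, $s$, and $\varepsilon\in(0,1)$. Let $f\in\mathcal F_\beta$, and let $K$ be $G_{2r}$ or $M_{2r,s}$ with $1\le r=O(d)$. Then $n(K,f,\varepsilon)=e^{O(d)}$ if and only if $\liminf r/d>0$.*

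Theorem 3 indicates why a high order helps. An exponential sample size requires an exponentially large $\|K\|_1$, and hence an exponentially large negative part. This trade-off is correct over its whole range. Let $n_A(f,\varepsilon)$ be the smallest $n$ at which some kernel with $\int K=1$ and $\|K\|_1\le A$ attains $\mathcal E_n(K,f)\le\varepsilon$.

**THEOREM 7.** *For each $\beta$ and $\varepsilon\in(0,1)$ there are constants $c,C>0$ such that, for all $d$, all $A\in[1,e^d]$, and all $f\in\mathcal F_\beta$,*

$$\left(\frac{c\,d}{1+\log A}\right)^{d/2}\le n_A(f,\varepsilon)\le\left(\frac{C\,d}{1+\log A}\right)^{d/2}.$$

## 6. DATA-DEPENDENT AND VARIABLE KERNELS

Theorem 3 allows the kernel to depend on $f$. One might hope to do better by letting it depend on the sample, or on the location of each observation.

**THEOREM 8.** *Let $f$ be a bounded density.*

*(a) If $f_n$ uses a nonnegative kernel that is an arbitrary measurable function of the sample, then*

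$$\left\{\frac{E\,R(f_n-f)}{R(f)}\right\}^{1/2}\ge1-\exp\left(-\frac{d}{8(4n)^{2/d}}\right)-\left(\frac{24\,\|f\|_\infty^2}{n\,R(f)^2}\right)^{1/4}.$$

*(b) Let $f_n(x)=n^{-1}\sum_iK(x-X_i\mid X_i)$, where $K(\cdot\mid y)$ is a nonrandom measurable family of nonnegative kernels. If the relative MISE is at most $\varepsilon\in(0,1)$ at every translate of $f$, then (1) holds.*

For bounded product densities, and for the normal mixtures of Section 5 with $q=e^{O(d)}$, we have $\|f\|_\infty/R(f)=e^{O(d)}$. The last term in (a) then vanishes at the sample sizes of Theorem 4. Hence cross-validation of a bandwidth matrix, or even of the entire kernel, cannot beat the first limit of that theorem at such densities. Part (b) covers histograms with fixed cells of any shape, and sample-point estimators with a fixed bandwidth function.

## 7. ABSOLUTE ERROR

In high dimension, squared error can be dominated by regions of small probability. Scott and Wand (1991) found smaller sample size requirements under absolute error, and Biroli and Mézard (2024) also warn against squared error. The gap between nonnegative and higher order kernels nevertheless remains superexponential.

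**THEOREM 9.** *Suppose that $\operatorname{Var}\log f(X_1)=O(d)$ and $n^{2/d}=o(\sqrt d)$. Then $E\|f_n-f\|_1\to2$ for every sequence of nonnegative kernels. If also $(\log n)/\sqrt d\to\infty$, this remains true for kernels that depend on the sample.*

The limit 2 is the largest possible distance between two densities. The variance condition holds for every log-concave density, because then $\operatorname{Var}\log f(X_1)\le d$ (see Fradelizi, Madiman, and Wang, 2016). It also holds for mixtures of $e^{O(\sqrt d)}$ translates of $\phi$.

**THEOREM 10.** *Let $f=\phi*\Pi$, where $\Pi$ is any distribution on $\{|z|^2\le bd\}$. Let $f_n$ use $G_{2r}$ with a bandwidth satisfying $h^4\le r/(r+\nu)$. Then*

$$E\|f_n-f\|_1\le\left\{eh^4\left(1+\frac\nu r\right)\right\}^{r/2}+\frac{3^r}{\sqrt n}\left(\frac{12\,e^{b/4}}h\right)^{d/2}.\tag{12}$$

*The same bound holds after $f_n$ is truncated at zero and rescaled to integrate to one.*

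Fix $b$. For $r=1$, the bound tends to zero for a suitable $h$ whenever $n^{2/d}/\sqrt d\to\infty$. The condition on $n$ in Theorem 9 is therefore sharp, and nonnegative kernels need $d^{d/4+o(d)}$ observations to estimate a normal density. For $r=\lceil d/2\rceil$ and $h=1/2$, the bound tends to zero exponentially fast once $n\ge(73e^{b/4})^d$.

## 8. CONCLUSION

The curse of dimensionality for kernel estimators has a part that belongs to the density and a part that belongs to the kernel. For the smooth densities in (11), the first is at most exponential. For nonnegative kernels under MISE, the second is at least $(cd)^{d/2}$ at every density. Taking the order proportional to the dimension reduces the second part to the explicit exponential factor in (10), which is smaller for polynomial kernels than for Gaussian kernels.

We have not found the best constants in Theorem 7, nor do we know whether the polynomial kernels have the best exponent among kernels of the same order with the fewest sign changes. A positive answer would be a high-dimensional counterpart of their classical optimality.

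## APPENDIX: Proofs

We use the following classical formulas. With $u=|t|$, the function $(1-|x|^2)^k1(|x|\le1)$ has characteristic function

$$\pi^\nu k!\,(2/u)^{\nu+k}J_{\nu+k}(u)\tag{A.1}$$

(Stein and Weiss, 1971, Ch. IV). For $\kappa>0$, we have $|J_\kappa|\le1$ on $(0,\infty)$, $J_\kappa>0$ on $(0,\kappa]$, and

$$\int_0^\infty\left(\frac u2\right)^zJ_\kappa(u)\,du=\frac{\Gamma((\kappa+z+1)/2)}{\Gamma((\kappa-z+1)/2)},\qquad-\kappa-1<z<\tfrac12,\tag{A.2}$$

$$\int_0^\infty u^{-2j-1}J_\kappa(u)^2\,du=\frac{(2j)!\,\Gamma(\kappa-j)}{2^{2j+1}(j!)^2\,\Gamma(\kappa+j+1)},\qquad 0\le j<\kappa\tag{A.3}$$

(Watson, 1944, Chs. 13 and 15).

Let $L_k$ be the Laguerre polynomials with parameter $\nu-1$, so that

$$\sum_{k\ge0}z^kL_k(y)=(1-z)^{-\nu}e^{-yz/(1-z)},\qquad|z|<1.\tag{A.4}$$

The functions $\ell_k(x)=L_k(|x|^2/2)$ are orthogonal under $\phi$, with $\int\ell_k^2\phi=(\nu)_k/k!$. By (A.4), $\phi\sum_kz^k\ell_k=\phi_{\sqrt{1-z}}$. Hence $\phi\ell_k$ has characteristic function $e^{-|t|^2/2}(|t|^2/2)^k/k!$, and

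$$G_{2r}=\phi\sum_{k<r}\ell_k.\tag{A.5}$$

**Proof of Theorem 1.** Define

$$F(u)=\left(\frac2u\right)^\mu\sum_{m=0}^{r-1}\frac{(\mu+2m)\Gamma(\mu+m)}{m!}J_{\mu+2m}(u).$$

By (A.1), $(2/u)^\mu J_{\mu+2m}(u)$ is the characteristic function of

$$g_m(x)=\frac{(-\Delta/4)^m\{(1-|x|^2)^{s+2m}1(|x|\le1)\}}{\pi^\nu(s+2m)!}.$$

The function in braces has bounded weak derivatives up to order $2m$. Thus $g_m$ is $(1-|x|^2)^s1(|x|\le1)$ times a polynomial of degree $m$ in $|x|^2$, and $F(|t|)$ is the characteristic function of a kernel of the required form.

For $k=\mu+2m$, the recurrences $2J_k'=J_{k-1}-J_{k+1}$ and $2kJ_k/u=J_{k-1}+J_{k+1}$ give

$$k\,(u^{-\mu}J_k)'=u^{-\mu}\{mJ_{k-1}-(\mu+m)J_{k+1}\}.$$

The sum for $F'$ therefore telescopes to $-w$. Since $F(0)=1$ and $w(u)=O(u^{2r-1})$, we have $F(u)=1+O(u^{2r})$ at zero, which is the moment condition defining $M_{2r,s}$. This proves (4).

Next, $\Delta^m|x|^{2m}=4^mm!(\nu)_m$ gives $g_m(0)=(\nu)_m/\{\pi^\nu(s+m)!\}$. Using $\nu(\mu+2m)=(\mu+m)(\nu+m)-m(s+m)$, we obtain a second telescoping sum:

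$$M_{2r,s}(0)=\sum_{m<r}\frac{(\mu+2m)\Gamma(\mu+m)(\nu)_m}{\pi^\nu\,m!\,(s+m)!}=\frac{\Gamma(\mu+r)(\nu)_r}{\pi^\nu\,\nu\,(r-1)!\,(s+r-1)!}=R_0\,\frac{(r+\nu)_s}{(r)_s}.$$

By the moment condition,

$$R(M_{2r,s})\le\int P(|x|^2)M_{2r,s}(x)\,dx=M_{2r,s}(0)\le(1+\nu)^sR_0,$$

with equality when $s=0$. The same condition gives $\int M_{2r,0}M_{2r,s}=M_{2r,0}(0)=R_0$. The lower bound in (5) now follows from the Cauchy–Schwarz inequality. ■

**Proof of Theorem 2.** Let $\Psi$ be the survival function of the gamma distribution with shape $r$ and unit scale. Then $\tilde G_{2r}(t)=\Psi(|t|^2/2)$, and the law of large numbers gives the cutoff. In polar coordinates,

$$\frac{R(G_{2r})}{V(\omega_G)}=\nu\int_0^\infty x^{\nu-1}\Psi(rx)^2dx.$$

Put $q(x)=(xe^{1-x})^r$. Chernoff's bound gives $\Psi(rx)\le q(x)$ for $x\ge1$. The last term of the sum in (3), with $r!\le e\sqrt r(r/e)^r$, gives $\Psi(rx)\ge q(x)/(e\sqrt r\,x)$ for all $x>0$. For $j=0$ and $j=2$, Stirling's formula yields

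$$\log\int_0^\infty x^{\nu-1-j}q(x)^2dx=\log\frac{e^{2r}\Gamma(\nu+2r-j)}{(2r)^{\nu+2r-j}}=(\nu+2r)\log\left(1+\frac\nu{2r}\right)-\nu+O(\log d).$$

The main term is $d\gamma_G(2r/d)\ge0$, and the range $x<1$ contributes at most one to the ratio. This proves the Gaussian case.

For the polynomial kernel, (2), (5), and Stirling's formula give

$$\log\frac{R(M_{2r,s})}{V(\omega_M)}=\log\frac{\{(r)_\nu\}^2}{\{r(r+\nu)\}^\nu}+O(\log d)=(2r+\nu)\log\left(1+\frac\nu r\right)-2\nu+O(\log d),$$

whose main term is $d\gamma_M(2r/d)$.

It remains to show that the signed density $w$ concentrates at $\omega_M$. Take $\mu\ge6$, and put $\kappa=\mu+2r-1$ and $y=u^2/\omega_M^2$. By (A.2),

$$\int_0^\infty\left(\frac u2\right)^{2k}w(u)\,du=\frac{\Gamma(\mu+r)\Gamma(r+k)}{\Gamma(r)\Gamma(\mu+r-k)},\qquad k=0,1,2.$$

Hence $\int w\,du=1$,

$$\int yw\,du=\frac{\mu+r-1}{\nu+r}\to1,\qquad\int y^2w\,du=\frac{(r+1)(\mu+r-1)(\mu+r-2)}{r(\nu+r)^2}\to1,$$

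and so $\int(y-1)^2w\,du\to0$.

The function $w$ is positive on $(0,\kappa]$, while

$$\int_\kappa^\infty u^4|w(u)|\,du\le\kappa^5\,(r)_\mu\,(2/\kappa)^\mu.\tag{A.6}$$

Since $(\log\Gamma)'(x)\le\log x$, a second-order expansion of the logarithm about the midpoint $r+\mu/2=(\kappa+1)/2$ gives

$$\log(r)_\mu\le\int_r^{r+\mu}\log x\,dx\le\mu\log\frac{\kappa+1}2-\frac{\mu^3}{24(r+\mu)^2}.$$

Thus (A.6) is at most $e\kappa^5\exp[-\mu^3/\{24(r+\mu)^2\}]$, which tends to zero because $r=O(d)$. As $1+(y-1)^2\le3u^4$ for $u\ge\kappa$, we conclude that $\int|w|\,du\to1$ and $\int(y-1)^2|w|\,du\to0$. The cutoff conditions follow from (4) and Chebyshev's inequality. ■

The lower bounds use two lemmas. For real $m\ge2$, put $B_m=m^{m-2}/(m-1)^{m-1}$, and note that $B_m\le e/m$.

**LEMMA A.1.** *For $g\in L^1\cap L^2$ and $m\ge2$,*

$$\int|\tilde g|^md\lambda\ \le\ B_m^\nu\,\|g\|_{m/(m-1)}^m\ \le\ B_m^\nu\,\|g\|_1^{m-2}R(g).$$

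**Proof.** Beckner's (1975) inequality states that $\|\tilde g\|_{L^m(\lambda)}\le(p^{1/p}/m^{1/m})^{d/2}\|g\|_p$ for $p=m/(m-1)$. Its $m$th power is the first inequality. The second is Hölder's inequality. ■

**LEMMA A.2.** *Let $\|K\|_1\le A$ and $R(K)\le NR(f)$, where $A,N\ge1$. Then*

$$E|\tilde K(T)|\le A\exp\left(-\frac d{8N^{2/d}}\right).$$

*If $f$ is normal, 8 can be replaced by $2e$.*

**Proof.** Let $m\ge2$ and $q=2m/(m-1)$. By Hölder's inequality and Lemma A.1,

$$\{E|\tilde K(T)|\}^m\le\frac{\int|\tilde K|^md\lambda}{R(f)}\left\{\frac{\int|\tilde f|^qd\lambda}{R(f)}\right\}^{m-1}\le A^mN\,(B_mB_q^{m-1})^\nu.$$

Since $q-2=2/(m-1)$ and $q-1=(m+1)/(m-1)$,

$$B_mB_q^{m-1}=B_m\frac{q^2}{(q-1)^{m+1}}=\frac{4m^m}{(m+1)^{m+1}}\le\frac4{em}.$$

For $m=4N^{2/d}$ we obtain $\{E|\tilde K(T)|\}^m\le A^me^{-\nu}$, which is the claim.

If $f$ is normal, $\int|\tilde f|^qd\lambda=(2/q)^\nu R(f)$. We may then replace $B_mB_q^{m-1}$ by $B_m(2/q)^{m-1}=1/m$ and take $m=eN^{2/d}$. ■

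**Proof of Theorem 3.** Let $b^2\le\varepsilon$ be the bias term. The triangle inequality gives $E|\tilde K(T)|\ge1-b$ and $E|\tilde K(T)|^2\le(1+b)^2$. By (7),

$$R(K)/R(f)\le n(\varepsilon-b^2)+(1+b)^2\le n\varepsilon+3.\tag{A.7}$$

This step does not use the bound on $\|K\|_1$. Lemma A.2 now gives

$$1-\sqrt\varepsilon\le A\exp\left(-\frac d{8(n\varepsilon+3)^{2/d}}\right),\tag{A.8}$$

which rearranges to (8). The normal case is identical. ■

**Proof of Theorem 4.** The lower bounds follow from (A.8) and its normal version, because $(n+3)^{2/d}/d\to c$.

For the upper bounds, we first find for each density a radius $\tau$ such that

$$|T|/\tau\to1\ \text{in probability},\qquad\limsup\,\{V(\tau)/R(f)\}^{2/d}\le2e^2/c_0,\tag{A.9}$$

where $c_0=2e$ for $\phi$ and $c_0=8$ for $M_{2,s}$.

For $\phi$, $2|T|^2$ is $\chi_d^2$. Take $\tau^2=\nu$. Then $V(\tau)/R(\phi)=\nu^\nu/\Gamma(\nu+1)\le e^\nu$, and (A.9) holds.

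For $M_{2,s}$, (A.1) shows that $|T|$ has density proportional to $u^{-2s-1}J_\mu(u)^2$, with $\mu=\nu+s$. Let $I_j$ be the integral (A.3) with $\kappa=\mu$. Then

$$\frac{I_{j-1}}{I_j}=\frac{2j}{2j-1}(\mu^2-j^2).$$

Because $s\to\infty$ and $s/\nu\to0$, we get $E|T|^2=I_{s-1}/I_s\sim\nu^2$ and $E|T|^4=I_{s-2}/I_s\sim\nu^4$. Take $\tau=\nu$. A density on the unit ball has $R(f)\ge1/v_d$, so

$$V(\nu)/R(f)\le(\nu/2)^d/\Gamma(\nu+1)^2\le(e/2)^d,$$

and (A.9) holds again.

Now fix $y>1/(c_0c)$, and let $K$ be $M_{2,1}$ with the bandwidth given by $h^2\tau^2=4\nu y$. By (A.1),

$$\tilde M_{2,1}(t)=\sum_{k\ge0}\frac{(-|t|^2/4)^k}{k!\,(\nu+2)_k}.$$

At $|t|^2=4\nu x$ this tends to $e^{-x}$, uniformly for bounded $x$. Since $|\tilde K|\le1$, the bias term tends to $(1-e^{-y})^2$. By (2) and (5),

$$R(K)/V(\tau)\le(1+\nu)\,\Gamma(\nu+1)^2/(\nu y)^\nu.$$

With (A.9), this gives $\{R(K)/R(f)\}^{2/d}\le(1+o(1))\,d/(c_0y)$. Since $1/(c_0y)<c$, the variance term tends to zero. Finally, let $y$ decrease to $1/(c_0c)$. ■

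**Proof of Theorem 5.** Pointwise, $|1-\tilde K^*|\le|1-\tilde K|/(1-\delta)$, which gives the required inequality between the bias terms.

Put $l=\log(A/\delta)$ and $m=d/(2l)$. Then $m\ge e^2$, since $Q\ge1$. By Markov's inequality and Lemma A.1,

$$R(K^*)=\lambda(|\tilde K|\ge\delta)\le(A/\delta)^m(e/m)^\nu R(K)=R(K)/Q.$$

The variance term of $K^*$ at sample size $n'$ is therefore at most $R(K)/\{2nR(f)\}$.

The assumption on $\mathcal E_n(K,f)$ implies $E|\tilde K(T)|\ge\delta$ and $E|\tilde K(T)|^2\le4$. If $R(K)\le QR(f)$, Lemma A.2 would give $\delta\le Ae^{-e^2l/4}<Ae^{-l}=\delta$, a contradiction. Hence $R(K)/R(f)>8$, and the variance term of $K$ is at least $R(K)/\{2nR(f)\}$. ■

**Proof of Theorem 6.** Let $\omega$ be the cutoff of $K$, with $\omega=1$ for $D$, and put $\rho=R(K)/V(\omega)$. Then $R(K_h)=\rho V(\omega/h)$. Fix $\eta\in(0,1)$. The $o(1)$ terms below come from the definition of a cutoff and do not depend on $f$.

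For the upper bound take $h=(1-\eta)\omega/\tau_{\varepsilon_1}$. Splitting at $|T|=\tau_{\varepsilon_1}$ shows that the bias term is at most $\varepsilon_1+o(1)$. The variance term is at most $W/n$, where

$$W=(1-\eta)^{-d}\rho\,N(f,\varepsilon_1).$$

So $n=\lceil2W/(\varepsilon-\varepsilon_1)\rceil$ suffices for large $d$. Rounding costs only a constant factor, because the cutoff gives $(1-\eta)^{-d}\rho\ge1-o(1)$, and $|\tilde f|\le1$ gives $N(f,\varepsilon_1)\ge1-\varepsilon_1$.

For the lower bound suppose that $\mathcal E_n(K_h,f)\le\varepsilon$. If $h\tau_{\varepsilon_2}\ge(1+\eta)\omega$, the bias term is at least $\varepsilon_2-o(1)$, which is impossible for large $d$. Hence $\omega/h>\tau_{\varepsilon_2}/(1+\eta)$, and (A.7) gives

$$4n\ge R(K_h)/R(f)\ge(1+\eta)^{-d}\rho\,N(f,\varepsilon_2).$$

Since $\eta$ is arbitrary, Theorem 2 completes the proof. ■

**Proof of Corollary 1.** For $f\in\mathcal F_\beta$,

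$$E|T|^2=R(\nabla f)/R(f)\le\beta dR(f)^{2/d}.\tag{A.10}$$

Markov's inequality gives $\tau_\varepsilon^2\le\beta dR(f)^{2/d}/\varepsilon$, and (2) gives $V(\tau)\le\{e\tau^2/(2\pi d)\}^\nu$. Therefore $N(f,\varepsilon)\le\{e\beta/(2\pi\varepsilon)\}^\nu$, and Theorem 6 proves sufficiency.

For necessity, the Cauchy–Schwarz inequality with (A.5) and (5) gives

$$\|G_{2r}\|_1^2\le\sum_{k<r}\frac{(\nu)_k}{k!}=\binom{\nu+r-1}{r-1},\qquad\|M_{2r,s}\|_1^2\le v_dR(M_{2r,s})\le(1+\nu)^s\binom{\nu+r-1}{r-1}^2.$$

Along a subsequence with $r=o(d)$, both bounds are $e^{o(d)}$. The $L^1$ norm does not depend on the bandwidth, so Theorem 3 gives $n(K,f,\varepsilon)^{1/d}\to\infty$ along that subsequence.

We also verify the claim about normal mixtures made after (11). Let the weights be $w_j$ and the centers $z_j$. Then $R(f)=\sum w_iw_j\phi_{\sigma\sqrt2}(z_i-z_j)\ge(4\pi\sigma^2)^{-\nu}/q$. The inequality $-\Delta\phi_{\sigma\sqrt2}\le d\phi_{\sigma\sqrt2}/(2\sigma^2)$ gives $R(\nabla f)\le dR(f)/(2\sigma^2)$. Together these show that $f\in\mathcal F_\beta$ with $\beta=2\pi q^{2/d}$. ■

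**Proof of Theorem 7.** The lower bound follows from (8), since $n\varepsilon+3\le4n$ and $4^{2/d}\le16$.

For the upper bound let $r=1+\lfloor\log_8A\rfloor$, so that $r\ge(1+\log A)/4$. Put $p(t)=1-e^{-|t|^2/(2r)}$ and define $H$ by

$$\tilde H=(1-p)^r\sum_{k<r}\binom{r+k-1}kp^k.$$

This is a generalized jackknife kernel in the sense of Schucany and Sommers (1977), built from the maximally flat polynomial of Herrmann (1971).

We have $(1-p)^r=\tilde\phi$, and $p$ is the characteristic function of a signed measure of total variation 2. Thus $H$ is the convolution of $\phi$ with a signed measure of total variation at most $2^{r-1}\binom{2r-1}{r-1}\le8^{r-1}\le A$. It follows that $\|H\|_1\le A$ and $R(H)\le A^2(4\pi)^{-\nu}$. Also $\int H=\tilde H(0)=1$.

By the negative binomial formula, $1-\tilde H$ is the probability of at least $r$ successes in $2r-1$ trials with success probability $p$. Markov's inequality gives

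$$(1-\tilde H)^2\le1-\tilde H\le2p\le|t|^2/r.$$

Take $h^2=\varepsilon r/\{2\beta dR(f)^{2/d}\}$. By (7) and (A.10),

$$\mathcal E_n(H_h,f)\le\frac\varepsilon2+\frac{A^2}n\left(\frac{\beta d}{2\pi\varepsilon r}\right)^{d/2}.$$

Since $A^2\le(e^4)^{d/2}$, the upper bound follows. Rounding $n$ up only changes $C$, because $d/(1+\log A)\ge1/2$. ■

For data-dependent kernels we need one more bound.

**LEMMA A.3.** *Let $\psi\ge0$ and $\psi_n(z)=n^{-1}\sum_i\psi(X_i+z)$. Then*

$$E\sup_K\left|\int K\,(\psi_n-E\psi_n)\right|\le\left(\frac{6B}{n^2}\int\psi^4\right)^{1/4},$$

*where the supremum is over kernels with $\|K\|_1\le1$ and $R(K)\le B$.*

**Proof.** By Hölder's inequality, $\|K\|_{4/3}^4\le B$, so the supremum is at most $B^{1/4}\|\psi_n-E\psi_n\|_4$. For $Y\ge0$ we have $E(Y-EY)^4\le2EY^4$. The fourth central moment of an average of $n$ independent copies of $Y$ is at most $3n^{-2}E(Y-EY)^4$. Apply this to $Y=\psi(X_1+z)$, integrate over $z$, and use Jensen's inequality. ■

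**Proof of Theorem 8.** Write $R=R(f)$ and $g(z)=Ef(X_1+z)$. For a fixed kernel, Parseval's equality gives $\int Kg\le R\,E|\tilde K(T)|$.

(a) Let $\hat K$ be the selected kernel and $Z=\|f_n-f\|_2/\sqrt R$. Apply Lemma A.3 with $\psi=f$ and $B=4nR$, and write its supremum as $R\xi$. Since $\int f^4\le\|f\|_\infty^2R$,

$$E\xi\le\{24\|f\|_\infty^2/(nR^2)\}^{1/4}.$$

Suppose that $Z\le1$. The cross terms in $R(f_n)$ are nonnegative, so $R(\hat K)\le nR(f_n)\le4nR$. Applying Lemma A.2 to the realized kernel,

$$1-Z\le\frac1R\int f_nf=\frac1R\int\hat K\psi_n\le\exp\left(-\frac d{8(4n)^{2/d}}\right)+\xi.$$

The outer inequality is trivial when $Z>1$. Take expectations and use $EZ\le(EZ^2)^{1/2}$.

(b) The argument for (A.7), applied to the mean and integrated variance of $f_n$, shows that for every shift $\theta$,

$$\int R(K(\cdot\mid y))f(y-\theta)\,dy\le(n\varepsilon+3)R,$$

$$\iint K(z\mid y)f(y+z-\theta)f(y-\theta)\,dz\,dy\ge(1-\sqrt\varepsilon)R.$$

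Let $\theta$ be uniform on a cube $\mathcal C$ of volume $v$, independent of $X_1,X_2\sim f$. Let $p\le1/v$ be the density of $\theta+X_1$. Then $\bar K=\int K(\cdot\mid y)p(y)\,dy$ is a nonnegative kernel, and by convexity $R(\bar K)\le(n\varepsilon+3)R$.

The average of $f(y+z-\theta)f(y-\theta)$ over $\theta$ is at most $g(z)/v$, and also at most $\|f\|_\infty p(y)$. Fix $\eta\in(0,1)$. Use the first bound where $vp(y)\ge1-\eta$ and the second elsewhere. This gives

$$(1-\sqrt\varepsilon)R\le\frac1{1-\eta}\int\bar Kg+\frac{\|f\|_\infty}\eta\int p\,(1-vp).$$

The last integral equals $P(\theta+X_1-X_2\notin\mathcal C)$, which tends to zero as the cube grows. Bound $\int\bar Kg$ by Lemma A.2, let $v\to\infty$, and then let $\eta\to0$. The result is (A.8) with $A=1$. ■

**Proof of Theorem 9.** Fix $\eta\in(0,1)$. By Chebyshev's inequality there are $\alpha>0$ and $\sigma=O(\sqrt d)$ such that $S=\{\alpha e^{-\sigma}\le f\le\alpha\}$ has probability at least $1-\eta$. Its volume satisfies $\alpha|S|\le e^\sigma$.

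Let $K'=K\,1(K\le n\alpha/\eta)$. The set $\{K>n\alpha/\eta\}$ has volume at most $\eta/(n\alpha)$. The union $U$ of its translates by $X_1,\dots,X_n$ therefore has volume at most $\eta/\alpha$, and $\int_{S\setminus U}f\ge1-2\eta$. Outside $U$, the estimators based on $K$ and $K'$ agree. With $\psi=1_S$ in the notation of Lemma A.3,

$$\tfrac12\|f_n-f\|_1\ge\int_{S\setminus U}(f-f_n)\ge1-2\eta-\int K'\psi_n.\tag{A.11}$$

The uniform density on $S$ has roughness $1/|S|$, and $R(K')\le n\alpha/\eta\le(ne^\sigma/\eta)/|S|$. Applying Parseval's equality and Lemma A.2 to this uniform density,

$$\int K'E\psi_n\le\eta+\alpha\int_S\int_SK'(x-y)\,dx\,dy\le\eta+\exp\left(\sigma-\frac d{8(ne^\sigma/\eta)^{2/d}}\right).$$

The exponential tends to zero, because $(e^\sigma/\eta)^{2/d}\to1$ and $\sqrt d/n^{2/d}\to\infty$. Taking expectations in (A.11) gives $\liminf E\|f_n-f\|_1\ge2-6\eta$, and $\eta$ is arbitrary.

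If $K$ depends on the sample, both displays hold for the realized kernel. By Lemma A.3 with $B=n\alpha/\eta$, replacing $\psi_n$ by $E\psi_n$ costs at most $\{6e^\sigma/(\eta n)\}^{1/4}$ in expectation. This tends to zero when $(\log n)/\sqrt d\to\infty$.

To verify the variance condition for a mixture of $q$ translates of $\phi$, write $X_1=z_J+Z$, where $J$ is the component label and $Z$ is standard normal. Then $Y=\log f(X_1)-\log\phi(Z)$ satisfies $Ee^Y=1$ and $Ee^{-Y}\le E(1/w_J)\le q$. Hence $EY^2=O(1+\log^2q)$, while $\operatorname{Var}\log\phi(Z)=d/2$. ■

**Proof of Theorem 10.** Let $K=(G_{2r})_h$ and $\theta=h^2/(1+h^2)$. We have $\|K*f-f\|_1\le\|K*\phi-\phi\|_1$. Comparing characteristic functions shows that $\phi-K*\phi$ is the function $\phi\sum_{k\ge r}\theta^k\ell_k$ rescaled with bandwidth $\sqrt{1+h^2}$. Put $z=r/(r+\nu)$, so that $\theta^2\le h^4\le z$. By the Cauchy–Schwarz inequality and orthogonality,

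$$\|K*\phi-\phi\|_1^2\le\sum_{k\ge r}\theta^{2k}\frac{(\nu)_k}{k!}\le\left(\frac{\theta^2}z\right)^r(1-z)^{-\nu}\le\left(\frac{eh^4}z\right)^r.$$

This gives the first term of (12).

For the second term, $E\|f_n-Ef_n\|_1\le n^{-1/2}\int(K^2*f)^{1/2}$. The coefficients of $L_k$ alternate in sign, so $|L_k(y)|\le L_k(-y)$ for $y\ge0$. By (A.5), and (A.4) evaluated at $1/3$,

$$|G_{2r}(x)|\le3^r(3/2)^\nu e^{|x|^2/4}\phi(x),\qquad\text{and hence}\qquad K^2\le9^r\left(\frac9{8\pi}\right)^\nu h^{-d}\phi_h.$$

Since $h\le1$, and $|x-x_0|^2\ge|x|^2/2-bd$ for $x_0$ in the support of $\Pi$,

$$(\phi_h*f)(x)\le(2\pi)^{-\nu}\exp(bd/4-|x|^2/8).$$

Using $\int e^{-|x|^2/16}dx=(16\pi)^\nu$, we obtain $\int(K^2*f)^{1/2}\le3^r(12e^{b/4}/h)^{d/2}$, which proves (12).

Finally, $\int f_n=1$, so the corrected estimate $\bar f_n=f_n^+/\int f_n^+$ is at most $f_n^+$. As in Devroye and Györfi (1985),

$$\|\bar f_n-f\|_1=2\int(\bar f_n-f)^+\le2\int(f_n-f)^+=\|f_n-f\|_1.\qquad■$$
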